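# Distribution Shift Sets the Exchange Rate Between Domains and Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A training domain may contain millions of examples and still say little about the next domain. How many ordinary examples is it worth? Suppose that $E$ random domains, with $n$ examples each, share a Bayes classifier and lie within Kullback–Leibler (KL) divergence $\alpha$ of one another. We show that, once $n$ exceeds a power of $\log E$, the answer is governed by $\sigma=\min\{1,\alpha/\log(nE)\}$. Firstly, the worst-case error of pooled Empirical Risk Minimization (ERM) on an unseen domain is asymptotically $\sigma$ times its worst-case error on $E$ clean i.i.d. examples. This holds class by class, with leading constant one, and under Massart noise. Secondly, the same law holds for the minimax error when unlabeled test points are available. Without them, the minimax error for the hardest classes of VC dimension $d$ is $(1+o(1))d\sigma/E$ when $\log n\gg\log E$. Thirdly, the fraction of unseen domains with error at least $\varepsilon$ has a sharp threshold at $\alpha=\varepsilon\log(nE)$.

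## Introduction

In domain generalization (DG), ERM on the pooled training data is hard to beat (Gulrajani and Lopez-Paz 2021). Wang, Wu, and Zhang (2024) trace this to a shortage of training domains. Zheng and Teng (2026) point to the degree of shift. They consider $E$ clean or Massart-noisy domains of KL diameter at most $\alpha$, and organize their bounds around the Fano ratio $(\alpha+\log2)/\log(E-1)$. They take the sample in each domain to be sufficient, and leave out its size and the complexity of the class. So, in a family of KL diameter $\alpha$, how much does one well-sampled domain actually teach?

Two standard arguments give partial answers. In the clean case, keeping one example per domain reduces DG to ordinary learning and gives error $O(d/E)$, whatever $\alpha$ is. A change of measure gives error of order $\alpha/\log(nE)$, with no benefit from spreading the examples over many domains. Zheng (2026) brings sample size and VC dimension into a more general model, but the resulting bound has an additive divergence term that does not decrease with $n$ or $E$.

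In this study, we find that the two effects multiply, and we determine the leading constant. Our contributions are as follows:

- **A domain reduces to one example.** We extract one representative point from each domain. Up to a negligible term, the error on unseen domains is at most about $\sigma$ times the error on representatives (Proposition 1).
- **The reduction is exact.** ERM and the optimal learner with unlabeled test data both follow their i.i.d. learning curves, multiplied by $\sigma$ (Theorems 1 and 2). Without test data, we obtain the order for every class, and the constant in two cases (Theorem 3).
- **Failure begins abruptly.** Below $\alpha=\varepsilon\log(nE)$, ERM is $\varepsilon$-accurate on all domains at once. Above it, every learner can be made to fail on a fraction of order $\min\{1,d/E\}$ of them (Theorem 4).

A domain is thus worth $1/\sigma$ clean examples. This also bears on the opening phenomenon: in the worst case, a specialized method can gain no larger a factor over ERM than is already available without shift.

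## Analytical Findings

### Preliminaries

**Domains**: Let $\mathcal X$ be countable, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$. A domain is a distribution $P$ on $\mathcal X\times\{0,1\}$, and $P(A)$ denotes the marginal probability of $A\subseteq\mathcal X$. Domains $P_0,\dots,P_E$ are drawn independently from a distribution $\Pi$ on a family $\mathcal P$. The learner receives $n$ i.i.d. examples from each of $P_1,\dots,P_E$ and is tested on $P_0$. We write $N=nE$, and $\bar P$ for the mean marginal of $P_0$.

**Risks under shift**: For a target $h^*\in\mathcal H$, put $A_h=\{x:h(x)\ne h^*(x)\}$. The error of $h$ on $P$ is the $L_1$ distance $P(A_h)$. Taking suprema over all models $(h^*,\Pi)$ that satisfy Assumptions 1 and 2 below, define

$$\mathcal R=\inf_{\hat h}\sup_{h^*,\Pi}\mathbb E\,P_0(A_{\hat h}),\qquad \mathcal R_{\rm erm}=\sup_{h^*,\Pi}\mathbb E\sup_{h\in{\rm ERM}}\bar P(A_h).$$

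Here ERM is the set of minimizers in $\mathcal H$ of the pooled empirical 0–1 risk. Learners may be randomized and improper, and may know the parameters in the assumptions. We define $\mathcal R_{\rm u}\le\mathcal R$ in the same way for learners that also see $n$ unlabeled points from $P_0$, as in Blanchard, Lee, and Scott (2011).

**Risks without shift**: For $T$ i.i.d. points from a distribution $Q$, labeled by $h^*$ without noise, define

$$R(T)=\inf_{\hat h}\sup_{h^*,Q}\mathbb E\,Q(A_{\hat h}),\qquad R_{\rm erm}(T)=\sup_{h^*,Q}\mathbb E\sup_{h\in{\rm ERM}}Q(A_h).$$

Logarithms are natural, and $c,C$ denote positive absolute constants.

### Deductive Analysis

We start from the smallest nontrivial class.

**Example 1.** Two hypotheses agree at $x_\circ$ and differ at $x_1$, and labels are clean. A common domain gives $x_1$ mass $q=1/(2N)$. A rare domain, drawn with probability $1/(2E)$, gives it mass $q+p$, where $p\le1/2$. The remaining mass lies on $x_\circ$. With probability at least $1/4$, the point $x_1$ never appears in training. Every learner therefore has risk at least $p/(16E)$ for one of the two targets. By Lemma 5 in the Appendix, the KL diameter is at most $p\log(1+2pN)$.

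This gives *a first finding*: hiding mass $p$ from the whole training set costs about $p\log N$ in divergence. A budget of $\alpha$ can hide mass about $\alpha/\log N$.

It also gives *a second finding*: the hidden mass may sit on a single point, so that a domain contributes one informative example however large $n$ is. The next section shows that this mechanism accounts for the entire leading-order risk.

## Theoretical Findings

We first state the assumptions. All proofs are in the Appendix.

**Assumption 1 (Invariant Prediction).** For a given $m\in(0,1]$, every $P\in\mathcal P$ satisfies $P(Y\ne h^*(X)\mid X)\le(1-m)/2$.

**Remarks**: (a) This is the Massart condition (Massart and Nédélec 2006) with a common Bayes classifier. The clean case is $m=1$. (b) The noise may vary with the point and with the domain.

**Assumption 2 (Bounded Shift).** For a given $\alpha>0$, $KL(P;P')\le\alpha$ for all $P,P'\in\mathcal P$.

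**Remarks**: (a) This is the condition of Zheng and Teng (2026). (b) Density ratios may be unbounded.

**Assumption 3 (Neutral Point).** All hypotheses in $\mathcal H$ agree at some point $x_\circ$.

**Remarks**: (a) Adding such a point does not change $d$. (b) Dwork, Hu, and Shao (2025) use a similar convention.

**Assumption 4 (Sufficient Samples).** We have $E\ge2$ and $n\ge L^{20}$ for an integer

$$L\ge\frac{C_0\,d\log N}{m^2\min\{1,\alpha\}},$$

where $C_0$ is a large absolute constant. We set

$$\sigma=\min\Big\{1,\frac{\alpha}{\log N}\Big\},\qquad\Delta=\frac{\log L}{\log N}.$$

**Remarks**: (a) For fixed $d,m,\alpha$ and large $N$, it suffices that $n\ge(\log E)^{21}$. One can then take $\Delta=O(\log\log N/\log N)$. (b) When $\log n\ll\log E$, we have $\sigma\sim\min\{1,\alpha/\log E\}$, which is essentially the Fano ratio above.

Assumptions 1–4 are in force from now on. Call the first $g=\lceil E/L^2\rceil$ training domains the *reference* domains.

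**Proposition 1.** *From the reference data one can compute a set $V\subseteq\mathcal H$ and a randomized rule that maps any $n$ unlabeled points to one representative point. With probability at least $1-3N^{-3}$, we have $h^*\in V$, and the law $Q$ of the representative of a fresh domain satisfies*

$$\bar P\le\beta Q+\nu.\tag{1}$$

*Here $\beta\in[\sigma,(1+C\Delta)\sigma]$ is deterministic, $\nu$ is a measure, and*

$$\sup_{h\in V}\nu(A_h)\le\frac5{L^3E},\qquad\sup_{h\in V}\bar P(A_h)\le\frac{2L^3}E.\tag{2}$$

**Remarks**: (a) Given the reference data, the other domains supply i.i.d. points from $Q$. (b) The measure $\nu$ may carry almost all the mass, but no single member of $V$ errs on much of it.

**Theorem 1.** *Pooled ERM satisfies*

$$(1-C\Delta)\,\sigma R_{\rm erm}(E)\le\mathcal R_{\rm erm}\le(1+C\Delta)\,\sigma R_{\rm erm}(E-1).$$

**Remarks**: (a) The margin $m$ enters only through $L$. (b) Squaring the total sample size at most halves the leading term. (c) For a fixed budget $N$, the factor $\sigma$ does not depend on $E$, so the budget is best spread over many domains.

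**Theorem 2.** *The optimal learner with unlabeled test data satisfies*

$$(1-C\Delta)\,\sigma R(E)\le\mathcal R_{\rm u}\le(1+C\Delta)\,\sigma R(E-1).$$

**Remarks**: (a) The lower bound also applies to $\mathcal R$. (b) The bounds hold for each class separately, so any sharp result on its i.i.d. learning curve transfers to DG.

Without test data, an improper learner might err on much of $\nu$. The next theorem controls this. The *star number* $\mathfrak s$ (Hanneke and Yang 2015) is the supremum of all $s$ for which there are points $x_1,\dots,x_s$ and $h_0,\dots,h_s\in\mathcal H$ such that, on these points, $h_i$ differs from $h_0$ exactly at $x_i$.

**Theorem 3.** *For learners that see only the training domains:*

*(i) $c\,\sigma\min\{1,d/E\}\le\mathcal R\le C\,\sigma\min\{1,d/E\}$.*

*(ii) If $L\ge\mathfrak s$, then $\mathcal R\le(1+C\Delta)\,\sigma R(E-1)$.*

*(iii) If $L\ge E^d$, then $\mathcal R\le(1+C\Delta)\,\sigma d/E$.*

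**Remarks**: (a) The gain over $\min\{\sigma,d/E\}$ is unbounded. For $\alpha=1$, fixed $d$, and $n\approx e^E$, that minimum has order $1/E$, whereas the risk has order $1/E^2$. (b) Part (iii) uses a one-inclusion learner that keeps the optimal i.i.d. guarantee and never overrules a unanimous committee of $E^d$ hypotheses (Lemma 6).

**Theorem 4.** *Let $\varepsilon\in(0,1)$.*

*(i) If $(1+C\Delta)\sigma<\varepsilon$, then with probability at least $1-4N^{-3}$, every pooled ERM has error below $\varepsilon$ on every $P\in\mathcal P$.*

*(ii) If $(1-C\Delta)\sigma\ge\varepsilon$, then for every learner, even one with unlabeled test data, some model gives*

$$\Pr\big(P_0(A_{\hat h})\ge\varepsilon\big)\ge(1-C\Delta)R(E).$$

**Remarks**: (a) By Theorem 2 and Markov's inequality, failure probability at most $(1+C\Delta)(\sigma/\varepsilon)R(E-1)$ is attainable. The height of the jump is therefore asymptotically $R(E)$. (b) Zheng and Teng bound the analogous fraction of *training* domains by a quantity that decreases with $\alpha$. We do not use their bound, which cannot hold for arbitrary estimates as stated. Indeed, with a common labeling function, $\alpha=\log((E-1)/2)$, and an estimate that is wrong everywhere, its left side is $1$ while its right side tends to $0$.

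**Limitations of Theorems**: (a) The exponent $20$ is not optimized, and $\Delta$ decays slowly. (b) For a given class with infinite star number, we determine $\mathcal R$ in general only up to an absolute factor. (c) The test domain comes from $\Pi$. Experiments whose test domain lies outside the training range, such as Colored MNIST, are not covered. (d) We make no claim of computational efficiency.

The following corollary states the exchange rate.

**Corollary 1.** *Fix $\mathcal H$ and $m$. Let $E\to\infty$, with $n\ge(\log E)^{21}$ and $\alpha$ bounded away from zero. The limit $c_{\mathcal H}=\lim_{T\to\infty}TR(T)\in[d/8,d]$ exists, and*

$$\mathcal R_{\rm u}\sim\frac{c_{\mathcal H}\,\sigma}E\sim R\big(\lceil E/\sigma\rceil\big),\qquad\frac{\mathcal R_{\rm erm}}{\mathcal R_{\rm u}}\sim\frac{R_{\rm erm}(E)}{R(E)}.$$

*If $\mathfrak s<\infty$, then $\mathcal R\sim\mathcal R_{\rm u}$. If $\log n/\log E\to\infty$, then the supremum of $\mathcal R$ over classes of VC dimension $d$ is*

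$$(1+o(1))\,\frac dE\,\min\Big\{1,\frac\alpha{\log(nE)}\Big\}.$$

**Remarks**: (a) Each domain is worth $\max\{1,\log(nE)/\alpha\}$ clean examples. (b) Shift changes the risk of ERM and the optimal risk by the same factor.

## Related Works

**Learning Methods**: Our representatives are drawn from a greedy union of disagreement sets. That construction adapts the Rejectron algorithm of Goldwasser et al. (2020), who use such a union to abstain on test points. Here the KL condition bounds its mass, and we sample from it to train a second learner. Lemma 6 modifies the one-inclusion algorithm of Haussler, Littlestone, and Warmuth (1994). Theorem 3(i) uses the i.i.d. learner of Aden-Ali et al. (2024) as a black box. The star-number bound in Theorem 3(ii) is due to Hanneke and Yang (2015).

**Theoretical Bounds**: Blanchard, Lee, and Scott (2011) introduced the random-domain model for DG, and Garg et al. (2021) studied a PAC version. Dwork, Hu, and Shao (2025) characterize the required number of domains up to polylogarithmic factors, and Dwork, Ghasemi, and Hu (2026) reduce the number of examples used. Change-of-measure bounds are instances of the weak modulus of transfer of Hanneke and Kpotufe (2024). The closest works in their parameters are Zheng and Teng (2026) and Zheng (2026). To our knowledge, neither the product law nor its leading constant appears in this literature.

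## Conclusion

Under a KL bound, generalizing from $E$ well-sampled domains behaves like learning from $E$ clean examples, with the error scaled by $\min\{1,\alpha/\log(nE)\}$. Additional domains reduce the error at the usual learning rate, while additional examples within a domain help only logarithmically. Two questions remain. Does $\mathcal R\sim\mathcal R_{\rm u}$ hold for every fixed VC class? What is the leading constant when $n$ is comparable to $\log E$?

## Appendix

Assumption 4 makes $L$ larger than any prescribed absolute constant. It also gives $\alpha,\sigma\ge1/L$ and $1/L\le\Delta\le1/20$. Sample points are counted with multiplicity.

### Lemmas

**Lemma 1 (Known results).** *Let $\mathcal A$ be a class of sets of VC dimension at most $D$.*

*(a) (Sauer's lemma.) It has at most $(t+1)^D$ traces on $t$ points.*

*(b) (Haussler 1995.) For any probability measure $\mu$ and $u\in(0,1]$, it has a $u$-cover of size at most $e(D+1)(2e/u)^D$ in the distance $\mu(A\triangle A')$.*

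*(c) (Blumer et al. 1989.) Unions of $k$ members form a class of VC dimension at most $2Dk\log_2(3k)$.*

*(d) (Haussler, Littlestone, and Warmuth 1994.) On a finite set, join two traces when they differ in one point. Each edge can be charged to an endpoint so that no trace is charged more than $D$ times. Also, $R(T)\le d/(T+1)$.*

*(e) (Aden-Ali et al. 2024.) Running one consistent proper learner on three disjoint equal parts of $T\ge3$ clean i.i.d. examples and taking the majority gives expected error at most $Cd/T$.*

*(f) (Li, Long, and Srinivasan 2001.) For fixed $d$, the supremum of $R(T)$ over classes of VC dimension $d$ is $(1-o(1))d/T$.*

**Lemma 2.** *Let $\mu_1,\dots,\mu_t$ be independent random measures whose total masses sum to at most $N$. Let $\mathcal A$ have VC dimension at most $D$, where $D\ge1$, and put $F(A)=\sum_i\min\{1,\mu_i(A)\}$. For $\theta\in(0,1]$, with probability at least $1-N^{-3}$, every $A\in\mathcal A$ satisfies*

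$$|F(A)-\mathbb EF(A)|\le\theta\big(F(A)+\mathbb EF(A)\big)+\frac{CD\log N}\theta.$$

**Lemma 3.** *Pool the data of any fixed set of training domains. With probability at least $1-N^{-3}$, every ERM on these data disagrees with $h^*$ on at most $L$ of their points.*

**Lemma 4.** *(a) $R_{\rm erm}(T)\ge R(T)\ge\frac18\min\{1,d/T\}$ for $T\ge1$.*

*(b) For $\rho\in\{R,R_{\rm erm}\}$ and $\theta\in(0,1]$,*

$$\rho(T')\ge\theta\,\Pr\big({\rm Bin}(T',\theta)\le T\big)\,\rho(T).$$

*(c) If $T\le T'\le(1+2/L^2)T$, then $\rho(T')\ge(1-C/L)\rho(T)$.*

**Lemma 5.** *If $\mu$ has total mass $1-p$ and $\mu(x),\mu(x')\ge q>0$, then*

$$KL(\mu+p\delta_x;\,\mu+p\delta_{x'})\le p\log(1+p/q).$$

**Lemma 6.** *For nonempty $V\subseteq\mathcal H$, there is a learner from $T$ clean i.i.d. examples with expected error at most $d/(T+1)$ for all targets in $V$, and with the following property. For every input, realizable or not, there are at most $(T+1)^d$ members of $V$ such that the output agrees at each point with at least one of them.*

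### Proofs

Call a quantity *negligible* if it is $O(1/(L^2E))$. By Lemma 4(a), such a quantity is at most $C\Delta\sigma R(E)$. In the upper bounds we put $T=E-g\ge E/2$. Since $g-1<E/L^2$, Lemma 4(c) gives

$$\rho(T)\le(1+C/L)\,\rho(E-1)\qquad\text{for }\rho\in\{R,R_{\rm erm}\}.\tag{3}$$

**Proof of Proposition 1.**

*Step 1: the set $V$.* Let $k=L^6$, let $M$ be the average of the reference domains, and let $\tilde h$ be an ERM on the reference data. Let $V$ consist of the hypotheses that disagree with $\tilde h$ on at most $2L$ reference points.

Let $\mathcal G$ be the event that $A_{\tilde h}$ contains at most $L$ reference points and that, for all $h\in\mathcal H$,

$$ngM(A_h)\le3\,\#\{\text{reference points in }A_h\}+L,$$

$$g\,\mathbb E\min\{1,kP_0(A_h)\}\le3kgM(A_h)+L.$$

The first inequality follows from Lemma 2 with $\theta=1/2$, applied to the sample points conditionally on the domains. The second follows from the same lemma applied to $kP_1,\dots,kP_g$. Together with Lemma 3, this gives $\Pr(\mathcal G)\ge1-3N^{-3}$.

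Fix reference domains and data in $\mathcal G$. Then $h^*\in V$. For $h\in V$, the set $A_h$ contains at most $3L$ reference points. Using $g\ge E/L^2$ and $n\ge30k$, we obtain

$$M(A_h)\le\frac{10L}{ng}\le\frac{10L^3}N,\qquad\mathbb E\min\{1,kP_0(A_h)\}\le\frac{2L}g\le\frac{2L^3}E.\tag{4}$$

This proves the second bound in (2).

*Step 2: change of measure.* By convexity, $KL(P;M)\le\alpha$ for all $P\in\mathcal P$. For $\lambda>0$, the variational formula for KL gives

$$\lambda P(A)\le\alpha+\log\big(1+(e^\lambda-1)M(A)\big)\le\alpha+e^\lambda M(A).$$

Take $\lambda=\log(N/L^{12})=(1-12\Delta)\log N$. Then, for all $P\in\mathcal P$,

$$M(A)\le L^{10}/N\quad\Longrightarrow\quad P(A)\le\beta_0:=\min\Big\{1,\frac{\alpha+L^{-2}}\lambda\Big\}.\tag{5}$$

Set $\beta=(1+4/L)\beta_0$. We have $\sigma\le\beta_0\le\beta\le(1+C\Delta)\sigma$.

*Step 3: the representative.* Let $\hat P$ be the empirical measure of $n$ points, and start from $B=\emptyset$. While some $h\in V$ has $\hat P(\{h\ne\tilde h\}\setminus B)>1/k$, add $\{h\ne\tilde h\}$ to $B$. Choices are made by a fixed rule that depends on the points only through $\hat P$. The loop ends within $k$ steps. If $\hat P(B)>\beta$ at the end, reset $B$ to $\emptyset$.

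Select each sample point in $B$ as the representative with probability $1/(n\beta)$, and select $x_\circ$ with the remaining probability.

We claim that a sample from any $P\in\mathcal P$ causes a reset with probability at most $N^{-3}$. By (4), every union $U$ of at most $k$ sets $\{h\ne\tilde h\}$ with $h\in V$ has $M(U)\le20L^9/N$. Hence $P(U)\le\beta_0$ by (5). Apply Lemma 1(c) and Lemma 2 with $\theta=1/L$. With probability at least $1-N^{-3}$, all such unions satisfy

$$(1-1/L)\hat P(U)\le(1+1/L)\beta_0+L^9/n\le(1+2/L)\beta_0.$$

Thus $\hat P(U)\le\beta$, which proves the claim.

*Step 4: the decomposition.* For a sample from a fresh domain, let $\nu(A)=\mathbb E\hat P(A\setminus B)$. By construction,

$$\bar P(A)=\mathbb E\hat P(A\cap B)+\nu(A),\qquad\mathbb E\hat P(A\cap B)\le\beta Q(A),\tag{6}$$

with equality in the second relation when $x_\circ\notin A$. This proves (1).

For $h\in V$ we have $A_h\subseteq\{h\ne\tilde h\}\cup\{h^*\ne\tilde h\}$. Unless there is a reset, the stopping rule therefore gives $\hat P(A_h\setminus B)\le2/k$. By Jensen's inequality and (4),

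$$\nu(A_h)\le\mathbb E\min\{2/k,P_0(A_h)\}+N^{-3}\le\frac{4L^3}{kE}+N^{-3}\le\frac5{L^3E}.\qquad\square$$

We will label the representatives by an ERM $\hat h$ computed on a fixed set of training domains. Let $\mathcal W$ be the event that $\hat h$ mislabels the representative of some non-reference domain in that set. Given the data, each sample point is selected with probability at most $1/(n\beta)$, and $x_\circ$ is never mislabeled. Lemma 3 gives

$$\Pr(\mathcal W)\le N^{-3}+\frac L{n\beta}\le\frac{2L^2}n.\tag{7}$$

**Proof of the upper bound in Theorem 1.** Fix a model and any choice $\hat h$ of pooled ERM as a function of the data. Draw the representatives afterwards, for the analysis only.

On $\mathcal G$ and the event of Lemma 3, we have $\hat h\in V$. Outside $\mathcal W$, it also agrees with $h^*$ on the $T$ representatives, which are i.i.d. from $Q$ given the reference data. By (1) and (2),

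$$\mathbb E\bar P(A_{\hat h})\le\beta R_{\rm erm}(T)+\frac5{L^3E}+\Pr(\mathcal W)\frac{2L^3}E+4N^{-3}.$$

The last three terms are negligible by (7). Apply (3) and take the supremum over choices of $\hat h$. $\square$

**Proof of the upper bound in Theorem 2.** Hold out $j=\lfloor T/L^2\rfloor$ of the $T$ representatives. Label the others by an ERM on their own $T-j$ domains. Run on them a learner whose worst-case risk is within a negligible amount of $R(T-j)$, and call its output $f$.

*Accept* $f$ if it disagrees with $\tilde h$ on at most $L^8$ held-out representatives. Put $f'=f$ if it is accepted, and $f'=\tilde h$ otherwise. To classify $x$, compute $B$ from $x$ and $n-1$ unlabeled test points. Return $f'(x)$ if $x\in B$, and $\tilde h(x)$ otherwise.

Work on $\mathcal G$, whose complement has negligible probability. By exchangeability of these $n$ points and (6), the error probability given the training stage is at most $\beta Q(A_{f'})+\nu(A_{\tilde h})$. The second term is negligible. By (2) and (6), we also have $\beta Q(A_{\tilde h})\le2L^3/E$.

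Let $f^\circ$ be the output that the true labels would have produced with the same internal randomness, and let $w=Q(f\ne\tilde h)$. Then

$$\beta Q(A_{f'})\le\beta Q(A_{f^\circ})+\frac{2L^3}E\big(\mathbf 1_{\{f^\circ\text{ rejected}\}}+\mathbf 1_{\mathcal W}\big)+\beta w\,\mathbf 1_{\mathcal W}\mathbf 1_{\{f\text{ accepted}\}}.$$

By Lemma 1(d) and $\beta\ge1/L$, we have $\mathbb E\,Q(f^\circ\ne\tilde h)\le3L^4/E$. Markov's inequality shows that $f^\circ$ is rejected with probability at most $3jL^4/(EL^8)\le3/L^6$. Together with (7), this makes the middle term negligible in expectation.

Given the reference data, the held-out points are independent of $(f,\mathcal W)$. Moreover,

$$w\Pr\big({\rm Bin}(j,w)\le L^8\big)=\sum_{i\le L^8}\frac{i+1}{j+1}\Pr\big({\rm Bin}(j+1,w)=i+1\big)\le\frac{4L^{10}}E.$$

By (7), the last term is also negligible in expectation. The risk is thus at most $\beta R(T-j)$ plus a negligible term. Lemma 4(c) and (3) complete the proof. $\square$

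**Proof of the upper bounds in Theorem 3.** Suppose that a learner for $V$ has risk at most $r$ from $T$ clean examples. Suppose also that, for every input, every target in $V$, and every finite measure $\mu$, its output $f$ satisfies

$$\mu(A_f)\le L\sup_{h\in V}\mu(A_h).\tag{8}$$

Run it on the representatives, labeled by a pooled ERM. On $\mathcal G\setminus\mathcal W$, use (1) and then (8) with $\mu=\nu$. On $\mathcal G\cap\mathcal W$, use (8) with $\mu=\bar P$. By (2),

$$\mathcal R\le\beta r+\frac5{L^2E}+\Pr(\mathcal W)\frac{2L^4}E+3N^{-3},$$

and the last three terms are negligible. It remains to supply the learners.

(i) If $T<3d$, output $\tilde h$. Otherwise use Lemma 1(e) within $V$, replacing a voter by $\tilde h$ when its part has no consistent hypothesis. Then $r\le C\min\{1,d/E\}$. The set $A_f$ lies in a union of three sets $A_h$ with $h\in V$, so (8) holds.

(ii) Use a near-optimal learner for $\mathcal H$ at points where members of $V$ disagree, and use $\tilde h$ elsewhere. Then $r$ is arbitrarily close to $R(T)$ or smaller, and $A_f\subseteq\bigcup_{h\in V}A_h$. Cover any finite subset of this union by a minimal collection of the sets $A_h$. Each member of the cover has a point covered by no other, and these points form a star centered at $h^*$. The cover therefore has at most $\mathfrak s\le L$ members. This gives (8), and (3) finishes the proof.

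(iii) Here $g=1$ and $T=E-1$. Lemma 6 gives $r=d/E$. It places $A_f$ in a union of at most $E^d\le L$ sets $A_h$ with $h\in V$, which gives (8). $\square$

**Proof of the lower bounds in Theorems 1–3.** Set

$$K=LE,\qquad q=\frac1{L^4N},\qquad p=\min\Big\{1-\frac1L,\ \frac\alpha{\log(1+L^4N)}\Big\},\qquad T'=E+\lfloor E/L^2\rfloor.$$

Then $p\ge\max\{1/2,1-C\Delta\}\,\sigma$.

Given $(h^*,Q)$, draw $z_1,\dots,z_K$ independently from $Q$. Let $\Pi_z$ choose $i\in\{1,\dots,K\}$ uniformly and return the cleanly labeled domain with marginal

$$p\,\delta_{z_i}+q\sum_{l=1}^K\delta_{z_l}+(1-p-qK)\,\delta_{x_\circ}.$$

By Lemma 5, every realization of $z$ gives a model satisfying Assumptions 1 and 2. Call the middle component the *background*.

A *pattern* records the indices of the $E+1$ domains, the component used by each training or unlabeled test point, and the index $l$ of each background draw. Its law does not depend on $(h^*,Q,z)$. Call a pattern *good* if:

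- there are at most $E/L^2$ background draws; and
- the test index $i_0$ differs from all training-domain indices and all background indices.

The expected number of background draws is $n(E+1)qK\le2E/L^3$. By Markov's inequality and a union bound, a pattern is good with probability at least $1-2/L-T'/K\ge1-4/L$.

Given a good pattern, the learner's input is determined by at most $T'$ labeled i.i.d. points from $Q$ and the independent unlabeled point $z_{i_0}$. Any DG learner thus defines a learner from $T'$ clean examples. That learner draws a good pattern, fills in its examples, puts its query in place of $z_{i_0}$, and returns the predicted label of the query. For some $(h^*,Q)$, it errs with probability at least $(1-1/L)R(T')$. Averaging over $z$ and using Lemma 4(c), we find a fixed $z$ for which

$$\Pr\big(\hat h(z_{i_0})\ne h^*(z_{i_0})\big)\ge(1-C/L)R(E).\tag{9}$$

On this event, $P_0(A_{\hat h})\ge p$. This proves the lower bound in Theorem 2 and, with Lemma 4(a), the lower bound in Theorem 3(i).

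For Theorem 1, choose $(h^*,Q)$ nearly attaining $R_{\rm erm}(T')$. Among the hypotheses consistent with the training data, choose $\hat h$ nearly maximizing $Q(A_h)$. Given a good pattern, consistency constrains $\hat h$ on at most $T'$ i.i.d. points, and $z_{i_0}$ is independent of them. Hence (9) holds with $R_{\rm erm}$ in place of $R$, and the bound follows in the same way. $\square$

**Proof of Theorem 4.** On $\mathcal G$ and the event of Lemma 3 for the full training set, every pooled ERM belongs to $V$. By (4) and (5), its error is at most $\beta_0$ on every domain. This proves (i). Part (ii) follows from (9), because its hypothesis gives $p\ge\varepsilon$. $\square$

**Proof of Corollary 1.** For $T'\ge T$ and $\delta\in(0,1)$, apply Lemma 4(b) with $\theta=(1-\delta)T/T'$. Chebyshev's inequality gives

$$T'R(T')\ge(1-\delta)\Big(1-\frac1{\delta^2T}\Big)TR(T).$$

It follows that $\liminf TR(T)\ge\limsup TR(T)$. The limit lies in $[d/8,d]$ by Lemmas 1(d) and 4(a).

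Both i.i.d. curves are nonincreasing, so Lemma 4(b) with $\theta=1-E^{-1/2}$ gives $\rho(E-1)\sim\rho(E)$ for each. Take $L$ to be a sufficiently large constant multiple of $\log N$, rounded up. Assumption 4 then holds eventually, and $\Delta\to0$. Theorems 1, 2, and 3(ii) give all claims except the last.

For the last claim, also require $L\ge E^d$. Since $\log n/\log E\to\infty$, Assumption 4 still holds eventually and $\Delta\to0$, uniformly over classes of dimension $d$. Theorem 3(iii) gives the upper bound. Theorem 2 and Lemma 1(f) give the lower bound, since adding a neutral point cannot decrease $R$. $\square$

**Proof of Lemma 2.** We use offset symmetrization (Liang, Rakhlin, and Sridharan 2015). Write $f_i(A)=\min\{1,\mu_i(A)\}$. For either choice of sign, let

$$W=\sup_A\big\{\pm(F(A)-\mathbb EF(A))-\theta(F(A)+\mathbb EF(A))\big\}.$$

Introduce an independent copy of the measures and independent uniform signs $\xi_i$. Jensen's inequality, symmetry, and the Cauchy–Schwarz inequality give

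$$\mathbb Ee^{\theta W}\le\mathbb E\exp\Big(2\theta\sup_A\sum_i(\xi_i-\theta)f_i(A)\Big).$$

Condition on the measures. By Lemma 1(b), $\mathcal A$ has a $1$-cover for $\sum_i\mu_i$ of size at most $e(D+1)(2eN)^D$. Passing to the cover changes the inner sum by at most $2$. For a fixed $A$,

$$\mathbb E_\xi\exp\Big(2\theta\sum_i(\xi_i-\theta)f_i\Big)\le\exp\Big(2\theta^2\sum_i(f_i^2-f_i)\Big)\le1.$$

Thus $\mathbb Ee^{\theta W}\le e^5(D+1)(2eN)^D$. Apply Markov's inequality for both signs. $\square$

**Proof of Lemma 3.** Condition on the domains and the points. A hypothesis that disagrees with $h^*$ on $t$ points can be an ERM only if at least half of their labels are flipped. By Hoeffding's inequality, this has probability at most $e^{-m^2t/2}$. By Lemma 1(a), the total failure probability is at most $(N+1)^de^{-m^2L/2}\le N^{-3}$. $\square$

**Proof of Lemma 4.** (a) The first inequality holds because an ERM rule is a learner. For the second, give each of $d$ shattered points mass $\min\{1/d,1/(2T)\}$, put the rest on $x_\circ$, and choose the $d$ labels uniformly. Each of these points is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$.

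(b) Use the distribution $\theta Q+(1-\theta)\delta_{x_\circ}$. Errors under it are at least $\theta$ times errors under $Q$. Condition on at most $T$ draws coming from the first component. The sample can then be simulated from $T$ examples of $Q$, which proves the claim for $R$. It also imposes at most $T$ i.i.d. consistency constraints, which proves the claim for $R_{\rm erm}$.

(c) We may assume $T'>T$, so that $T\ge L^2/2$. Take $\theta=1-1/L$ in (b). The number of draws from the neutral component has mean $T'/L\ge L/2$, and $T'-T$ is at most half of this mean. By Chebyshev's inequality, the probability in (b) is at least $1-8/L$. $\square$

**Proof of Lemma 5.** Assume $x\ne x'$, and put $u=\mu(x)$ and $v=\mu(x')$. The divergence equals

$$(u+p)\log(1+p/u)-v\log(1+p/v).$$

This expression is nonincreasing in both $u$ and $v$. At $u=v=q$ it equals $p\log(1+p/q)$. $\square$

**Proof of Lemma 6.** Fix $\tilde h\in V$, and identify each hypothesis with the set on which it differs from $\tilde h$. For a finite set $X$, let $\mathcal C$ be the family of traces of $V$ on $X$. Call $x\in X$ *removable* if $v\setminus\{x\}\in\mathcal C$ for every $v\in\mathcal C$. Let $I$ be the set of removable points.

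For $J\subseteq I$, consider the traces with $v\cap I=J$. If they shatter $Z\subseteq X\setminus I$, then removing elements of $J$ shows that $\mathcal C$ shatters $Z\cup J$. This subfamily, when nonempty, therefore has VC dimension at most $d-|J|$. Charge its edges as in Lemma 1(d).

Every remaining edge differs in a removable point. Charge it to the endpoint that contains this point. Each trace is now charged at most $(d-|J|)+|J|=d$ times. Fix such a charging for every finite $X$.

If the input is not realizable in $V$, output $\tilde h$. Otherwise, for a query $x$, let $X$ consist of $x$ and the sample points. If one trace is consistent with the sample, predict with it. If two are, they form an edge, and we predict with its uncharged endpoint.

Among any $T+1$ points labeled by a target in $V$, each leave-one-out mistake corresponds to a distinct edge charged to the true trace. By exchangeability, the expected error is at most $d/(T+1)$.

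Finally, form a committee with one member of $V$ for each trace on the sample points, using $\tilde h$ for its own trace. It has at most $(T+1)^d$ members. If all members agree with $\tilde h$ at $x$, then $x$ is removable in $X$, and the learner predicts $\tilde h(x)$. Otherwise both labels occur in the committee at $x$. In either case, the prediction agrees with some member. $\square$
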